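# Learning Sparse Additive Models with Interactions When Most Answers Are Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(x)=\sum_{e\in\mathcal S}\phi_e(x_e)$ on $[-1,1]^d$, where $\mathcal S$ is an unknown family of $s$ small sets of variables. Existing query algorithms for finding $\mathcal S$ need all answers to be close to $f$, possibly after averaging. We assume only that the answers are right on an unknown fraction $\tau>0$ of the cube. Elsewhere they are arbitrary.

For fixed $\tau$, we show that $O(s\log s\log d)$ queries yield $O(1/\tau)$ candidates, one of which has the correct highest-order interactions outside $O(\log(1/\tau))$ variables. The list size and the number of exceptional variables are both optimal, and the running time is polynomial in $d$ and $1/\tau$. If the mixed derivatives of the components are rarely small, one candidate is exactly $\mathcal S$. For pairwise models of bounded degree, a second algorithm also tolerates noise of size $\tau/8$ in the right answers, independently of $s$ and $d$.

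## 1 Introduction

Sparse additive models with interactions are one of the few nonparametric classes that can be learned in very high dimension. Tyagi, Kyrillidis, Gärtner and Krause [1] considered

$$f(x)=\sum_{j\in\mathcal S_1}\phi_j(x_j)+\sum_{\{i,j\}\in\mathcal S_2}\phi_{ij}(x_i,x_j).$$

With $k$ active variables, each in at most $\rho$ pairs, they recover $\mathcal S_1,\mathcal S_2$ from $O(k\rho\log^3d)$ queries. Later work lowered this count and allowed higher orders [2, 3].

These results require the model to hold wherever it is queried. A simulator may instead have several regimes, be additive in only one of them, or fail on most inputs. The region where the model holds can have an arbitrary shape and depend on all $d$ variables. We ask how much of the structure can be recovered when this region has measure only $\tau$.

Two losses are unavoidable. The oracle can follow $1/\tau$ unrelated models, so the output must be a list. It can also conceal about $\log(1/\tau)$ components, by being right only where all of them vanish. For the interactions, we show that nothing else is lost.

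**Contributions.**

1. For any fixed order and any interaction pattern, we recover the highest-order interactions outside $O(\log(1/\tau))$ variables, together with uniform estimates of their components. For pairwise models we also treat $\mathcal S_1$ (Theorem 1).
2. Under a nondegeneracy condition, one of $O(1/\tau)$ candidates is exactly right at all orders. This takes $O(\tau^{-3}s\log d)$ queries (Theorem 2).
3. We prove matching lower bounds for the list size and the number of exceptional variables (Theorem 3).
4. For pairwise models of bounded degree, the right answers may carry noise of size $\tau/8$ (Theorem 5). The proof gives a Goldreich–Levin theorem for local phases on an unknown graph.

**Notation.** For $T\subset[d]$, we write $x_T=(x_j)_{j\in T}$ and $\partial_T=\prod_{j\in T}\partial_j$. The derivative along a vector $u$ is $\partial_u$. Cubes carry the uniform probability measure, and $\mathbb E_T$ averages over $x_T$. Unless stated otherwise, $c,C>0$ depend only on the order $r$.

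## 2 Problem statement

Fix $r\ge1$ and let

$$f(x)=f_0+\sum_{e\in\mathcal S}\phi_e(x_e),\qquad x\in[-1,1]^d,\quad d\ge16 .$$

Here $\mathcal S$ consists of at most $s$ nonempty sets of size at most $r$, none contained in another. Its members of size $m$ form $\mathcal S_m$. The case $r=2$ is the model of [1].

**Assumption 1.** The partial derivatives of each $\phi_e$ of orders $1,\dots,r+1$ are continuous and bounded by $B$.

**Assumption 2.** For some $0<D\le B$, we have $\|\partial_e\phi_e\|_\infty>D$ for all $e\in\mathcal S$.

**Assumption 3.** A query at $x$ returns an independent draw $Y$ from a distribution depending on $x$. For uniform $x$,

$$\mathbb P\big(|Y-f(x)|\le\varepsilon\big)\ge\tau .$$

Assumption 3 covers any fixed measurable function that agrees with $f$ on a set of measure $\tau$. It also covers random mixtures with weights depending on $x$. The oracle may be designed with knowledge of $f$ and of the algorithm, but not of the algorithm's random choices. The parameters $r,s,B,D,\tau$ are known.

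For two families of sets, let $\operatorname{dist}(\mathcal A,\mathcal B)$ be the least number of variables that meet every member of $\mathcal A\triangle\mathcal B$. This is a metric.

## 3 Sampling scheme and algorithm

We first build a derivative oracle that is accurate with probability at least $\tau/2$. We then use one of its answers to screen the others. The parameters are

$$L=\lceil(4r+6)B/D\rceil,\qquad \eta=B/L,\qquad \gamma=e^{-2r}\tau/512,\qquad n=\lceil4r/\gamma^2\rceil,$$

$$\Lambda=6(16/\gamma^2)^{2r},\qquad \mu=\frac{c}{\Lambda sL},\qquad \varepsilon_0=Bs\mu^{r+1},\qquad \varepsilon'=(1+r^{r+1})\varepsilon_0 .$$

Query coordinates are reduced modulo $2$ into $[-1,1)$.

### 3.1 Sampling scheme for estimating derivatives

One wrong answer ruins a finite difference. We replace finite differences by a fit along a short segment, which must pass through the answer at the base point.

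**Procedure LINE$(x,Y,u)$.** Here $Y$ is an answer at $x$ and $u\in\{\pm1\}^d$.

1. Draw $i_0$ uniformly from $\{0,\dots,n-1\}$ and set $Y_{i_0}=Y$. For each other $i$ in this range, obtain $Y_i$ by querying $x+\mu(i-i_0)u/n$.
2. A polynomial $q$ of degree at most $r$ *fits* $i$ if $|q(i/n)-Y_i|\le\varepsilon'$. It is *popular* if it fits at least $\gamma n$ indices.
3. Take any popular $q$ that fits $i_0$, or $q=0$ if there is none. For $m=1,\dots,r$, return $\mu^{-m}q^{(m)}(i_0/n)$ as an estimate of $\partial_u^mf(x)$.

On $\{\pm1\}^d$, the map $u\mapsto\partial_u^mf(x)$ has the form $P_\vartheta(u)=\sum_{|T|\le r}\vartheta_T\prod_{j\in T}u_j$. It has at most $s'=2^rs$ nonzero coefficients, and $\vartheta_T=m!\,\partial_Tf(x)$ when $|T|=m$.

**Procedure DERIV$(x)$.** Query $x$ once to get $Y$. Run LINE$(x,Y,u_i)$ for $N_0=\lceil Cs\log d\rceil$ independent uniform directions. For each $m$, let $y_i$ be the estimates of order $m$, and solve

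$$\min_\vartheta\ \frac1{N_0}\sum_i|y_i-P_\vartheta(u_i)|+\frac{e^{-r}}{8\sqrt{s'}}\|\vartheta\|_1. \tag{3.1}$$

Return $\theta_T=\vartheta_T/m!$ for $|T|=m$.

We call the result *accurate* if $|\theta_T-\partial_Tf(x)|\le\eta$ whenever $1\le|T|\le r$.

### 3.2 Sampling scheme for estimating $\mathcal S_r$

For $|T|=r$, the function $\partial_Tf$ depends only on $x_T$. Accurate results at two points that share $x_T$ must therefore agree in that entry. The next procedure uses this test on a family $\mathcal C$ of $m$-sets.

**Procedure SPREAD$(\mathcal C,p,\beta)$.** Put $q=(p/L)^m$ and $N=\lceil16q^{-1}\log(8sL^m)\rceil$.

1. Draw a uniform *anchor* $x$ and compute $\theta=\text{DERIV}(x)$.
2. In each trial, label the variables independently: *fresh* with probability $p$, *tested* with probability $p$, and *idle* otherwise. Resample the fresh coordinates of $x$ to get $x'$, and compute $\theta'=\text{DERIV}(x')$.
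3. Accept the trial if $|\theta'_T-\theta_T|\le2\eta$ for every $T\in\mathcal C$ whose variables are all tested. Stop after $N$ acceptances. Give up if this takes more than $256N/(\tau\beta)$ trials.
4. Divide $[-1,1]^m$ into $L^m$ congruent cubic cells. For each $T\in\mathcal C$ and each cell, collect $\theta'_T$ from the accepted trials in which all of $T$ is fresh and $x'_T$ lies in the cell. On that cell, let $\hat g_T$ be their median if there are at least $qN/4$ values, and $0$ otherwise.
5. Report the sets $T$ with $\|\hat g_T\|_\infty>D/2$.

### 3.3 Sampling scheme for estimating $\mathcal S_1$

For $r=2$ we run SPREAD again, on the variables that lie in no reported pair. Missed pairs could now disturb the test. They all meet a small set of variables, so we choose $p$ small enough that this set is often idle.

> **Algorithm 1.** Let $K=\lceil8\tau^{-1}\log(2/\delta)\rceil$, and let $C_1\ge1$ be the constant in Theorem 1.
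>
> 1. Run SPREAD$\big(\binom{[d]}r,\tfrac12,1\big)$ independently $K$ times. Each run gives a candidate $\hat{\mathcal S}_r$.
> 2. If $r=2$, then for each candidate let $\mathcal C$ consist of the singletons in none of its pairs. Run SPREAD$\big(\mathcal C,1/(4C_1L^2),\tau/2\big)$ independently $K$ times. Each run gives a candidate $\hat{\mathcal S}_1$.

## 4 Theoretical guarantees without noise

In this section $\varepsilon=0$: the right answers are exact and the others are arbitrary. Proofs are in the supplementary material.

**Theorem 1.** *Under Assumptions 1–3, the following hold with probability at least $1-\delta$.*

*(a) For one of the $K$ candidates $\hat{\mathcal S}_r$, there is a set $Z$ of at most $C_1L^r\log(2/\tau)$ variables such that*

$$\|\hat g_T-\partial_Tf\|_\infty\le D/2\quad\text{for every $r$-set $T$ disjoint from $Z$}.$$

*In particular, $\operatorname{dist}(\hat{\mathcal S}_r,\mathcal S_r)\le C_1L^r\log(2/\tau)$.*

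*(b) Let $r=2$. For one of the $K$ candidates $\hat{\mathcal S}_1$ attached to this $\hat{\mathcal S}_2$, all but $CL^5\log(2/\tau)$ variables of $\hat{\mathcal S}_1\triangle\mathcal S_1$ belong to a pair in $\hat{\mathcal S}_2\triangle\mathcal S_2$.*

**Query complexity.** A call to DERIV makes $O(\tau^{-2}s\log d)$ queries. Step 1 therefore makes

$$O\big(\tau^{-4}L^r\,s\log(sL)\,\log d\,\log(2/\delta)\big)$$

queries, and Step 2 makes $O(\tau^{-6}L^3s\log(sL)\log d\,\log^2(2/\delta))$. The degree $\rho$ does not appear. For fixed $\tau$, $\delta$ and $B/D$, these counts are no larger in order than those of [1–3], where all answers are right.

For fixed $r$, the running time is polynomial in $d$ and the number of queries. Indeed, (3.1) is a linear program. In LINE, the polynomials that fit a given set of at least $r+1$ indices form a polytope. So it suffices to try those that interpolate $Y_i\pm\varepsilon'$ at $r+1$ indices.

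The exceptional variables disappear when the components have no large flat regions.

**Theorem 2.** *Suppose also that $\mathbb P(|\partial_e\phi_e|\le D)\le\tau/(4s)$ for every $e\in\mathcal S$. Call DERIV at $K$ independent uniform points. For each, output the maximal sets $T$ with $|\theta_T|>D/2$. With probability at least $1-\delta$, one output equals $\mathcal S$. The number of queries is $O(\tau^{-3}s\log d\,\log(2/\delta))$.*

**Remark 1.** Real analytic components with $\partial_e\phi_e\not\equiv0$ satisfy this condition for all small $D$. Decreasing $D$ shortens the segments but leaves the query count of Theorem 2 unchanged.

**Theorem 3.** *Let $B/D\ge C$, $1\le h\le s$ and $M=\lfloor d/(rh)\rfloor$. Suppose an algorithm, using any number of queries, outputs at most $K'$ candidates. Suppose that whenever Assumptions 1–3 hold, one candidate is at distance less than $h$ from $\mathcal S_r$ with probability at least $1/2$. Then:*

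*(a) $K'\ge\frac12\min(M,\lfloor1/\tau\rfloor)$;*

*(b) if $h\le c(B/D)^r\log(1/\tau)$, then $K'\ge M/2$.*

Thus, for $\tau\le1/2$, constant $\delta$, and large $s$ and $d$, both the list size and the error in Theorem 1(a) are optimal up to constants. For the error this includes the dependence on $B/D$.

**Recovering the components.** Let $e\in\mathcal S_r$ avoid $Z$. Integrate $\hat g_e$ from $0$ in each variable, and apply $\prod_{j\in e}(\mathrm{Id}-\mathbb E_j)$. This gives the centered ANOVA component of $f$ on $e$ with uniform error at most $2^{r-1}D$. The algorithm may be run with any smaller $D$. No further queries are needed, which matters because the coordinate subspaces sampled in [1] may be wrong everywhere.

## 5 Impact of noise

**Small bounded noise.**

**Theorem 4.** *Theorems 1 and 2 remain valid for every $\varepsilon\le\varepsilon_0$, and*

$$\varepsilon_0\ge c\,\tau^{4r(r+1)}\frac{D^{r+1}}{(Bs)^r}.$$

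**Gaussian noise.** Suppose the answers are $F(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $F$ is a fixed function equal to $f$ on a set of measure $2\tau$. Averaging $\lceil\sigma^2/\varepsilon_0^2\rceil$ answers gives an oracle satisfying Assumption 3 with $\varepsilon=\varepsilon_0$. Theorem 4 then applies.

**Noise independent of the sparsity.** For $r=2$ the tolerance $\varepsilon_0$ is of order $s^{-2}$. That of [1], where there are no outliers, is of order $\rho^{-2}k^{-1/2}$. For bounded degree, a method that takes no derivatives removes this decay.

**Theorem 5.** *Let $r=2$, let every variable lie in at most $\rho$ pairs, and let Assumptions 1–3 hold with $\varepsilon\le\tau/8$. Put $\ell=\log(4/\tau)$. There are a constant $C=C(\rho,B,D)$ and an algorithm that outputs at most $C\tau^{-4}\log(2/\delta)$ candidates. With probability at least $1-\delta$, one of them satisfies*

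$$|\hat{\mathcal S}_1\triangle\mathcal S_1|+|\hat{\mathcal S}_2\triangle\mathcal S_2|\le C\ell .$$

*It makes at most $(2s)^{C\ell^2}\exp(\ell^C)\,\log d\,\log\log d\,\log(2/\delta)$ queries, and its running time is at most $d$ times this bound.*

The cost is polynomial in $s$ for fixed $\tau$, and quasi-polynomial in $s/\tau$ in general. The algorithm draws a random frequency $t$ and list decodes $e^{\mathrm itf}$ from its correlation with $e^{\mathrm itY}$.

**Remark 2.** This tolerance is optimal up to a factor $\sqrt\ell$. A sum of $h$ components on disjoint pairs has variance $O(h)$. By Chebyshev's inequality and pigeonhole, it lies within $\varepsilon\le1$ of some constant with probability $\Omega(\varepsilon/\sqrt h)$. We can absorb this constant in $f_0$. The proof of Theorem 3(b) then applies with $h$ of order $\min\{s,(\varepsilon/\tau)^2\}$.

## 6 Related work

**Learning additive models from queries.** The journal version [2] of [1] uses $O(k\rho\log^2d)$ queries. Tyagi and Vybíral [3] use $O(s\log^2d)$ queries for pairs and $O(s^2\log^2d)$ for higher fixed orders, and need only Hölder smoothness. These papers treat bounded or Gaussian noise. Liu [17] recovers sums of ridge functions from a uniformly accurate oracle. Diakonikolas et al. [16] allow arbitrary labels for multi-index models, with a guarantee on prediction error. We know of no earlier result on identifying nonparametric interactions from a mostly wrong oracle.

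**List-decodable regression.** The linear problem with random samples is studied in [12, 13]. It has a statistical query lower bound of $d^{\mathrm{poly}(1/\tau)}$ [14]. Mixtures of sparse linear regressions can be learned from queries [15]. There every answer comes from one of the models, chosen independently of the query.

**List decoding with queries.** This subject starts with Goldreich and Levin [4]. See [18, 19] for quadratic phases over finite fields, and [10] for polynomials on the Boolean cube up to the minimum distance. We borrow several ideas.

- Selecting a polynomial on a line by its value at one point is from Sudan, Trevisan and Vadhan [6]. Noisy real polynomials were list decoded by Arora and Khot [7].
- Robustness of $\ell_1$ regression to a small fraction of outliers is well known; see [11].
- The test in SPREAD adapts the direct product decoder of Impagliazzo et al. [8]. See [9] for agreement tests on hypergraphs.
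- In Theorem 5, extending a small cover one coordinate at a time follows Bakshi et al. [20], who treat quantum product states. Random Gaussian contractions follow Barak, Kelner and Steurer [21]. Repeatedly increasing the weight of the target resembles [22]. The variable search is of the kind used in [5].

## 7 Concluding remarks

The interactions of a sparse additive model can be found even when the model holds on a small unknown part of the domain. The optimal loss is $\Theta(\log(1/\tau))$ variables, whatever the dimension and sparsity.

Three questions remain open. We have not determined the best power of $1/\tau$ in the query count. For $r\ge3$ we recover the lower-order terms only under the condition of Theorem 2. Finally, we do not know whether the tolerance of Theorem 5 can be reached in fully polynomial time, or without a degree bound.

# Supplementary Material

## A Proofs of Theorems 1–4

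We allow $\varepsilon\le\varepsilon_0$ throughout, so Theorem 4 is proved together with Theorems 1 and 2. Its bound on $\varepsilon_0$ follows from the definitions. An answer is *right* if it is within $\varepsilon_0$ of $f$.

### A.1 Estimating derivatives

**Lemma 1.** *Fix $u$, let $x$ be uniform, and let $Y$ be the answer at $x$. The probability that $Y$ is right and some estimate of LINE$(x,Y,u)$ has error above $\xi=C\Lambda Bs\mu$ is at most $2\gamma$.*

*Proof.* The starting point $z=x-\mu i_0u/n$ is uniform modulo $2$, and $i_0$ is independent of $(z,Y_0,\dots,Y_{n-1})$. Some active coordinate wraps around with probability at most $rs\mu/2\le\gamma$. Fix a $z$ for which none does, and fix the answers. It suffices to show that at most $\gamma n$ choices of $i_0$ are right and lead to a large error.

Let $p$ be the Taylor polynomial of degree $r$ of $g(t)=f(z+\mu tu)$ at $0$. Since $|g^{(r+1)}|\le r^{r+1}\varepsilon_0$, we have $|g^{(m)}-p^{(m)}|\le r^{r+1}\varepsilon_0$ on $[0,1]$ for $0\le m\le r$. So $p$ fits every right index. If $p$ is not popular, there are fewer than $\gamma n$ right indices and we are done. Otherwise LINE finds a popular $q$ whenever $i_0$ is right.

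Let $\|\cdot\|$ be the supremum norm on $[0,1]$, and put $A=(16/\gamma^2)^r$. The Remez inequality states that $\|v\|\le(4/|E|)^r\sup_E|v|$ for $E\subset[0,1]$ and polynomials $v$ of degree at most $r$. A sublevel set of $|v|$ consists of at most $r$ intervals. Hence

$$\|v\|>Ab\quad\Longrightarrow\quad\#\{i:|v(i/n)|\le b\}\le\gamma^2n/4+r\le\gamma^2n/2. \tag{A.1}$$

Let $q_1,\dots,q_M$ be popular polynomials that are pairwise more than $2A\varepsilon'$ apart. By (A.1), any two fit at most $\gamma^2n/2$ common indices. Let $S\ge M\gamma$ be the sum of the densities of their fitted sets. Cauchy–Schwarz gives

$$S^2\le S+M^2\gamma^2/2\le S+S^2/2,$$

so $M\le2/\gamma$. Take such a family to be maximal.

Suppose a popular $q$ fits a right index $i$, and $\|q-p\|>\Lambda\varepsilon'=6A^2\varepsilon'$. Some $q_a$ is within $2A\varepsilon'$ of $q$. Then

$$|(q_a-p)(i/n)|\le(2A+2)\varepsilon',\qquad\|q_a-p\|>A(2A+2)\varepsilon' .$$

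By (A.1) there are at most $M\gamma^2n/2\le\gamma n$ such indices. At any other right index, the selected $q$ satisfies $\|q-p\|\le\Lambda\varepsilon'$. Markov's inequality for polynomials then bounds all errors by $C\Lambda\varepsilon'\mu^{-r}\le\xi$. ∎

**Lemma 2.** *Put $b=e^{-r}$. With probability at least $3/4$, the directions $u_i$ have the following property. Suppose $\vartheta$ is $s'$-sparse and $|y_i-P_\vartheta(u_i)|\le\xi$ outside a set $O$ of at most $b^2N_0/64$ indices. Then every minimizer $\hat\vartheta$ of (3.1) satisfies $\|\hat\vartheta-\vartheta\|_2\le32\xi/b$.*

*Proof.* Let $\chi(z)=|z|-2(|z|-1/b)_+$, which is 1-Lipschitz and vanishes at $0$. Symmetrization, the contraction principle [24] and the maximal inequality for Rademacher sums give

$$\mathbb E\sup_{\|h\|_1\le\sqrt{s'}}\Big|\frac1{N_0}\sum_i\chi(P_h(u_i))-\mathbb E\chi(P_h)\Big|\le C\sqrt{\frac{s'\log d}{N_0}} .$$

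So the supremum is at most $b/32$ with probability at least $3/4$. Assume this event.

Polynomials of degree at most $r$ on $\{\pm1\}^d$ satisfy $\mathbb E|P_h|\ge b\|h\|_2$ [23, Theorem 9.22]. Since $\chi(z)\ge|z|-bz^2/2$, we get $\mathbb E\chi(P_h)\ge b\|h\|_2/2$ when $\|h\|_2\le1$. Define

$$\Psi(h)=\frac1{N_0}\Big(\sum_{i\notin O}|P_h(u_i)|-\sum_{i\in O}|P_h(u_i)|\Big)+\frac b8\Big(\frac{\|h\|_1}{\sqrt{s'}}-2\|h\|_2\Big).$$

The difference of the two sums is at least $\sum_i\chi(P_h(u_i))-2|O|/b$. If $\max(\|h\|_2,\|h\|_1/\sqrt{s'})=1$, it follows that

$$\Psi(h)\ge\frac b4\|h\|_2+\frac b8\frac{\|h\|_1}{\sqrt{s'}}-\frac b{16}\ge\frac b{16}.$$

By homogeneity, $\Psi(h)\ge b\|h\|_2/16$ for all $h$. Finally, comparing the objective at $\hat\vartheta$ and at $\vartheta$, and using the triangle inequality, gives $\Psi(\hat\vartheta-\vartheta)\le2\xi$. ∎

**Lemma 3.** *For uniform $x$, DERIV$(x)$ is accurate with probability at least $\tau/2$.*

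*Proof.* With probability at least $3\tau/4$, the answer $Y$ is right and the event of Lemma 2 holds. By Lemma 1 and Markov's inequality, the probability that $Y$ is right and more than $b^2N_0/64$ lines have error above $\xi$ is at most $128\gamma/b^2=\tau/4$. On the remaining event the error is at most $32\xi/b$. This is at most $\eta$ when the constant in $\mu$ is small. ∎

### A.2 Analysis of SPREAD

Call $T$ *pure* if it is not a proper subset of a member of $\mathcal S$. For pure $T$, the function $\partial_Tf$ equals $\partial_T\phi_T$ if $T\in\mathcal S$, and is zero otherwise.

**Lemma 4.** *Let $W\subset[d]$ be entirely idle in a trial with probability at least $\beta$. Suppose $\partial_Tf$ depends only on $x_{T\cup W}$ for each $T\in\mathcal C$ disjoint from $W$. Then, with probability at least $\tau/8$, SPREAD$(\mathcal C,p,\beta)$ finishes and there is a set $Z$ with*

$$|Z|\le CL^mp^{-2m}\log\frac2{\tau\beta}$$

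*such that $\|\hat g_T-\partial_Tf\|_\infty\le D/2$ for every pure $T\in\mathcal C$ disjoint from $Z$.*

*Proof.* Put $\alpha=\tau/2$, and let $a(x)$ be the probability that DERIV$(x)$ is accurate. By Lemma 3 the anchor is accurate with probability at least $\alpha$.

**Trials are accepted often.** For any set $\Phi$,

$$\mathbb E\big[a\,\mathbf 1\{\mathbb E_\Phi a<\alpha/8\}\big]=\mathbb E\big[(\mathbb E_\Phi a)\,\mathbf 1\{\mathbb E_\Phi a<\alpha/8\}\big]\le\alpha/8 .$$

Let $\Phi$ be the fresh set, conditioned on $W$ being idle, and apply Markov's inequality. After discarding accurate anchors of total probability $\alpha/4$, each remaining one has $\mathbb E_\Phi a(x)\ge\alpha/8$ with probability at least $1/2$ over $\Phi$.

If $W$ is idle and both calls are accurate, the trial is accepted. So for the remaining anchors the acceptance probability $A$ is at least $\alpha\beta/16$.

**Accepted trials have few errors.** Call a pure $T\in\mathcal C$ *wrong* in a trial if $|\theta'_T-\partial_Tf(x')|>3\eta$. Using only $(x',\theta')$, choose a maximal disjoint family of wrong sets. Let $\nu$ be its size and $U$ its union. Every wrong set meets $U$, and $|U|\le m\nu$.

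Before we condition on the anchor, the labels are independent of $(x',\theta')$, because $x'$ is uniform for each labeling. If the anchor is accurate and a wrong set is entirely tested, the trial is rejected. Therefore

$$\mathbb E\big[\mathbf 1\{\text{accurate anchor, accepted trial}\}\,e^{p^m\nu}\big]\le\mathbb E\big[(1-p^m)^\nu e^{p^m\nu}\big]\le1 .$$

Discard further anchors of total probability $\alpha/4$, so that the conditional expectation given the anchor is at most $4/\alpha$. The anchors that remain have probability at least $\alpha/2$. Fix one. By Jensen's inequality,

$$\mathbb E[\nu\mid\text{accepted}]\le p^{-m}\ell',\qquad\ell'=\log\frac{64}{\alpha^2\beta}.$$

With probability at least $3/4$, the sets $U$ of the first $N$ accepted trials have total size at most $4mNp^{-m}\ell'$. Let $Z_1$ consist of the variables lying in more than $qN/(10m)$ of them. Then $|Z_1|\le40m^2\ell'/(qp^m)$. A pure set disjoint from $Z_1$ is wrong in at most $qN/10$ of these trials.

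**Accepted trials visit most cells.** For a set $T$ and a cell, the event that $T$ is fresh and $x'_T$ lies in the cell has probability $q$. Such events are independent for disjoint sets. Call $T$ *starved* if, for some cell, this event has probability less than $q/2$ given acceptance.

Conditioning on acceptance changes the law of a trial by relative entropy $\log(1/A)\le\ell'$. Relative entropy with respect to a product law is superadditive. Each member of a disjoint family of starved sets contributes at least $(q/2)^2/(2q)=q/8$. Hence the union $Z_2$ of a maximal such family has at most $8m\ell'/q$ variables.

By the Chernoff bound, except with probability $sL^me^{-qN/16}\le1/8$, every cell of every $T\in\mathcal S\cap\mathcal C$ disjoint from $Z_2$ receives at least $qN/4$ values.

**Conclusion.** By Markov's inequality the procedure gives up with probability at most $1/8$. So all these events hold with probability at least $(\alpha/2)(1/2)=\tau/8$.

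Put $Z=Z_1\cup Z_2$, and let a pure $T\in\mathcal C$ avoid $Z$. In a cell with at least $qN/4$ values, a strict majority are not wrong. The median then has error at most $3\eta+2mB/L\le D/2$ throughout the cell. A cell with fewer values can occur only if $T\notin\mathcal S$, and then the estimate $0$ is exact. ∎

### A.3 Proofs of Theorems 1, 2 and 3

**Theorem 1.** Every $r$-set is pure, and $\partial_Tf$ depends only on $x_T$. So Lemma 4 applies in Step 1 with $W=\emptyset$. One of the $K$ runs succeeds except with probability $\delta/2$. By Assumption 2, that run classifies every $r$-set disjoint from $Z$ correctly. This proves (a).

For (b), condition on Step 1, fix a successful run, and take $W=Z$. Let $j\notin Z$ lie in no reported pair. Every true pair containing $j$ then has its other variable in $Z$. So $\partial_jf$ depends only on $x_j$ and $x_Z$. Also $(1-2p)^{|Z|}\ge e^{-4p|Z|}\ge\tau/2$.

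Lemma 4 applies again. Except with probability $\delta/2$, some run classifies all pure singletons in $\mathcal C$ correctly, apart from $CL^5\log(2/\tau)$ of them. Any other misclassified variable either belongs to $\mathcal S_1$ and to a reported pair, or belongs to a true pair and to no reported pair. In both cases it lies in a pair of $\hat{\mathcal S}_2\triangle\mathcal S_2$. ∎

**Theorem 2.** With probability at least $\tau/2-\tau/4$, a call is accurate and $|\partial_e\phi_e(x_e)|>D$ for all $e\in\mathcal S$. Since $\eta<D/2$, every member of $\mathcal S$ then passes the threshold. Any set that passes has $\partial_Tf(x)\neq0$, so it is contained in a member of $\mathcal S$. The maximal sets that pass therefore form $\mathcal S$. One of the $K$ calls succeeds with probability at least $1-\delta$. ∎

**Theorem 3.** Fix a smooth $v$ supported in $[-1,1]^r$ with $\|\partial_{[r]}v\|_\infty=2$. Let $w=CD/B\le1/2$. The function $\phi(x)=Dw^rv(x/w)$ satisfies Assumptions 1 and 2, and vanishes outside a set of measure $w^r$.

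Build $M$ models on disjoint sets of variables. Each is a sum of $h$ copies of $\phi$ on disjoint $r$-sets. Their interaction families are at mutual distance $2h$, so a candidate is at distance less than $h$ from at most one of them. If a single oracle satisfies Assumption 3 for $M'$ of the models, then $K'\ge M'/2$.

For (a), split the cube into $M'=\min(M,\lfloor1/\tau\rfloor)$ equal parts and follow one model on each. For (b), always answer $0$. This agrees with each of the $M$ models on measure at least $(1-w^r)^h\ge e^{-2hw^r}\ge\tau$. ∎

## B Proof of Theorem 5

Auxiliary symbols in this section are independent of those in Section A. We may assume $\rho\ge1$. In B.1–B.3, constants depend only on $\rho$.

### B.1 Local phases

We work with complex functions on a product probability space $\Omega^n$, with $\langle X,X'\rangle=\mathbb E[X\overline{X'}]$ and the associated norm. Put

$$\nabla_j=\mathrm{Id}-\mathbb E_j,\qquad X_T=\mathbb E_{T^c}\prod_{j\in T}\nabla_jX,\qquad\operatorname{Inf}_j(X)=\|\nabla_jX\|^2,\qquad I(X)=\sum_j\operatorname{Inf}_j(X).$$

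The $X_T$ are the orthogonal ANOVA components. We write $X^{\le m}=\sum_{|T|\le m}X_T$ and $X^{>m}=X-X^{\le m}$. We say $X$ has degree at most $m$ if $X^{>m}=0$.

A *phase* is a function $w$ with $|w|=1$. Let $x^{j\to z}$ be $x$ with its $j$th coordinate replaced by $z$, and put

$$\kappa_j^w(x,z)=w(x)\,\overline{w(x^{j\to z})}.$$

The phase is *local* on a graph if each $\kappa_j^w$ depends only on $z$ and $x_{N[j]}$, where $N[\cdot]$ denotes the closed neighborhood. It is *$\rho$-local* if the graph has degree at most $\rho$. By telescoping, the ratio produced by changing $x_U$ depends only on $x_{N[U]}$ and the new values. In particular, after all other variables are fixed, $w$ is a product over any disjoint blocks that have no edges between them.

For phases $\psi,\psi'$ we have

$$\sum_j\|\kappa_j^\psi-\kappa_j^{\psi'}\|^2=2I(\psi\overline{\psi'}). \tag{B.1}$$

So $I(\psi\overline{\psi'})^{1/2}$ is a pseudometric. We write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. Note that $|\operatorname{sgn}z-v|\le2|z-v|$ when $|v|=1$.

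**Lemma 5.** *Let $w$ be $2\rho^2$-local, and put $q=4\rho^4+1$.*

*(a) If $i,j$ are at graph distance at least 3, then $\|\nabla_i\nabla_jw\|^2=\operatorname{Inf}_i(w)\operatorname{Inf}_j(w)$.*

*(b) $\|\mathbb E_Uw\|^2\le\exp\big(-\sum_{j\in U}\operatorname{Inf}_j(w)/q\big)$ for every $U$.*

*(c) $\|w^{>m}\|^2\le\exp\big((2I(w)-m)/q\big)$.*

*(d) If $P,P'$ have degree at most $m$, where $m\ge1$, then $|\langle wP,P'\rangle|\le e^{Cm-I(w)/C}\|P\|\|P'\|$.*

*Proof.* Let the elements of $J$ be at mutual distance at least 3. Then $\bar w\,\mathbb E_Jw=\prod_{j\in J}\bar w\,\mathbb E_jw$, and the factors depend on the disjoint sets $N[j]$. Hence

$$\|\mathbb E_Jw\|^2=\prod_{j\in J}(1-\operatorname{Inf}_j(w)).$$

The same holds for all subsets of $J$. So if a set $T$ is drawn with probability $\|w_T\|^2$, the events $\{j\in T\}$, $j\in J$, are independent, with probabilities $\operatorname{Inf}_j(w)$. This gives (a).

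The variables can be split into $q$ such classes. The class with the most influence inside $U$ gives (b). Hölder's inequality over the classes gives $\mathbb Ee^{|T|/q}\le e^{(e-1)I(w)/q}$, and (c) follows.

For (d), choose $J$ with mutual distances at least 4 and total influence $I'\ge I(w)/C$. Each influence is at most 1, so $J$ splits into $3m$ groups of influence at least $I'/(3m)-1$ each. Let $U_1,\dots,U_{3m}$ be their closed neighborhoods. Write $P=\sum_AP_A$, where $P_A$ collects the components that meet exactly those $U_a$ with $a\in A$. Only sets with $|A|\le m$ occur. Decompose $P'$ in the same way.

For given $A,A'$, the product $P_A\overline{P'_{A'}}$ does not depend on a union $U$ of $m$ of the sets $U_a$. With $x_{U^c}$ fixed, $w$ is a product over the blocks $N[j]$, $j\in J\cap U$. The mean of the factor at $j$ has modulus at most $\mathbb E|\mathbb E_jw|\le(1-\operatorname{Inf}_j(w))^{1/2}$. Thus $|\mathbb E_Uw|\le e^{m/2-I'/6}$ everywhere. Now sum over $A,A'$, using $\sum_A\|P_A\|\le2^{3m/2}\|P\|$. ∎

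**Lemma 6.** *Let $g$ be a standard complex Gaussian vector in a finite-dimensional Hilbert space. If $\mathbb P(\theta+\gamma g\in E)\ge1/4$, then $\mathbb P(\gamma g\in E)\ge\frac1{16}e^{-2\|\theta\|^2/\gamma^2}$.*

*Proof.* The likelihood ratio has second moment $e^{2\|\theta\|^2/\gamma^2}$. Apply Cauchy–Schwarz. ∎

### B.2 Improving an approximation

In B.2 and B.3, $\Omega$ is a uniform set of size $Q$, and $n>\rho$ (add dummy variables if needed). The function $G:\Omega^n\to\mathbb C$ is accessed through independent unbiased estimates of modulus at most 1. We fix $0<\sigma\le1$ and put $\ell=\log(16/\sigma)$. Values and low-degree coefficients are estimated by averaging.

**Lemma 7.** *There is a constant $C_0=C_0(\rho)$ with the following property. Let $\psi$ be an unknown $\rho$-local phase with $\operatorname{Re}\langle G,\psi\rangle\ge\sigma/2$. Let $\psi'$ be a known $\rho^2$-local phase with $I(\psi\overline{\psi'})\le R$, where $R\ge\ell$. In time $(nQ)^{CR^2}$ one can output a $\rho^2$-local phase $\psi''$ such that*

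$$\mathbb P\big(I(\psi\overline{\psi''})\le C_0\ell\big)\ge n^{-CR^2}\exp(-R^C).$$

The final error does not depend on $R$. This will prevent errors from accumulating.

*Proof.* Put $w=\psi\overline{\psi'}$ and $G'=G\overline{\psi'}$. Distances and neighborhoods refer to the union of the two graphs, which has degree at most $2\rho^2$. Let

$$H=\{j:\operatorname{Inf}_j(w)>1/R\},$$

and let $H^+$ consist of the variables within distance 5 of $H$. Then $|H^+|\le CR^2$.

We guess $H$, $H^+$, the neighborhoods of the variables in $H^+$, and a partition of $H^+$ into $C$ classes with mutual distances at least 4. The guess is right with probability at least $n^{-CR^2}$. Assume that it is.

Steps 1–3 produce functions $\hat\kappa_j$, each of boundedly many variables, such that

$$\sum_j\|\hat\kappa_j-\kappa_j^w\|^2\le C\ell. \tag{B.2}$$

Step 4 turns them into a phase.

**Step 1: variables in $H^+$.** Treat each class $\{j_1,\dots,j_h\}$ separately. Fix all variables outside the blocks $N[j_i]$ at random. Then $w$ becomes a product $u_1\otimes\dots\otimes u_h$ of phases. With probability at least $\sigma/4$, the restricted correlation has real part at least $\sigma/4$. By estimating the whole restricted table we get, with probability at least $1/2$, a function $X_0$ with

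$$\|X_0\|\le2,\qquad\operatorname{Re}\langle X_0,u_1\otimes\dots\otimes u_h\rangle\ge\sigma/8 .$$

For $i=1,\dots,h$, regard $X_{i-1}$ as a matrix between block $i$ and the later blocks. Let $\hat u_i$ be a top unit singular vector on block $i$. Let $X_i$ be the partial inner product of $X_{i-1}$ with $g_i/h$ over block $i$, where $g_i$ is a new standard Gaussian vector.

Define $a_i\in[0,1]$ so that the partial inner product with $u_i$ has norm $a_i\|X_{i-1}\|$. If we used $u_i+g_i/h$ in place of $g_i/h$, then with probability at least $1/4$ we would have both

$$\|X_i\|\le(a_i+2/h)\|X_{i-1}\|,\qquad\operatorname{Re}\Big\langle X_i,\bigotimes_{l>i}u_l\Big\rangle\ge\operatorname{Re}\Big\langle X_{i-1},\bigotimes_{l\ge i}u_l\Big\rangle .$$

Indeed, the first has probability at least $3/4$ by Markov's inequality, and the second at least $1/2$ by symmetry. By Lemma 6, the actual procedure satisfies both for all $i$ with probability at least $e^{-Ch^3}$. In that case $\sigma/8\le2\prod_i(a_i+2/h)$, so $\sum_i(1-a_i)\le\ell+2$.

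Let $\lambda\ge a_i^2$ be the top squared singular value of $X_{i-1}/\|X_{i-1}\|$. Then $a_i^2\le\lambda|\langle u_i,\hat u_i\rangle|^2+1-\lambda$. Considering $a_i^2\ge1/2$ and $a_i^2<1/2$ separately gives

$$1-|\langle u_i,\hat u_i\rangle|^2\le2(1-a_i^2).$$

So $\hat\kappa_{j_i}=\kappa_{j_i}^{\operatorname{sgn}\hat u_i}$ has squared error at most $C(1-a_i)$. This proves the part of (B.2) indexed by $H^+$.

**Step 2: matching local statistics.** Put $n_0=4\rho^4+1$ and $c_0=2^{n_0}$. Let $\mathcal H$ be the span of all ANOVA components with $1\le|T|\le n_0$. For $\zeta\in\mathcal H$ and $X\neq0$, define

$$A(\zeta)X=\sum_T\mathbb E_T(\overline{\zeta_T}X),\qquad\xi_T(X)=\frac{(X\,\overline{\mathbb E_TX})_T}{\|X\|^2}.$$

Then $\xi(X)\in\mathcal H$ and $\langle A(\zeta)X,X\rangle=\langle\xi(X),\zeta\rangle\|X\|^2$.

Call a family $\Gamma$ of nonempty sets of size at most $n_0$ *thin* if each variable lies in at most $2c_0+1$ members. We look for an explicit $X$ such that

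$$\sum_{T\in\Gamma}\|\xi_T(X)-\xi_T(w)\|^2\le\eta^2\quad\text{for all thin }\Gamma, \tag{B.3}$$

where $\eta=C_2\sqrt\ell+2$ and $C_2$ is fixed in (B.5).

By Lemma 5(c), there is $m=O(R)$ with $\|w^{>m}\|\le\sigma/8$. Start from an estimate $X$ of $(G')^{\le m}$, of degree at most $m$. With probability at least $1/2$ it has error at most $\sigma/8$. Then $\|X\|\le2$ and $|\langle X,w\rangle|\ge\sigma/4$. Put

$$K=(m+1)^{n_0},\qquad\beta=\frac1{4K},\qquad\gamma=\frac\beta{8\sqrt K}.$$

The procedure repeats the update $X\leftarrow X+A(\gamma g)X$, with a new standard Gaussian $g\in\mathcal H$ each time.

This update does not increase the degree. For an orthonormal product basis $(e_a)$ of $\mathcal H$,

$$\sum_a\|A(e_a)X\|^2=\sum_{1\le|T|\le n_0}\ \sum_{U\supset T}\|X_U\|^2\le K\|X\|^2. \tag{B.4}$$

In particular, $\|A(\zeta)X\|\le\sqrt K\|\zeta\|\|X\|$.

Let $S$ be the operator that multiplies the component at $T$ by $2^{-|T|/2}$. We use the potential

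$$M(X)=\|S(\bar wX)\|^2 .$$

It satisfies $|\langle X,w\rangle|^2\le M(X)\le\|X\|^2$. The ratio $M(X)/\|X\|^2$ therefore starts at $\sigma^2/64$ or more, and never exceeds 1. We show that it can be increased whenever it is at least $\sigma^2/64$ and (B.3) fails.

In that case there is a unit $\zeta$, supported on a thin family, with

$$\operatorname{Re}\langle\xi(w),\zeta\rangle\ge a+\eta,\qquad a=\operatorname{Re}\langle\xi(X),\zeta\rangle,\qquad|a|\le\sqrt K .$$

Put $v=S(\bar wX)$ and $B_T=S\bar wA(\zeta_T)wS^{-1}$. By locality, $\bar wA(\zeta_T)w$ acts only on the coordinates in $N[T]$. Since $S$ is a tensor product, so does $B_T$, and $\|B_T\|\le C\|\zeta_T\|$. Moreover,

$$\mathbb E_{N[T]}B_T\mathbb E_{N[T]}=b_T\mathbb E_{N[T]},\qquad b_T=\langle B_T1,1\rangle=\langle\xi_T(w),\zeta_T\rangle .$$

It follows that

$$|\langle(B_T-b_T)v,v\rangle|\le C\|\zeta_T\|\,\|v\|\,\|v-\mathbb E_{N[T]}v\| .$$

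Thinness gives $\sum_T\|v-\mathbb E_{N[T]}v\|^2\le CI(v)$. Jensen's inequality for the weights $\|v_U\|^2/\|v\|^2$ gives

$$\frac{I(v)}{\|v\|^2}\le\log_2\frac{\|X\|^2}{M(X)}\le C\ell .$$

Summing over $T$ by Cauchy–Schwarz, we obtain

$$\operatorname{Re}\sum_T\langle B_Tv,v\rangle\ge\big(\operatorname{Re}\langle\xi(w),\zeta\rangle-C_2\sqrt\ell\big)M(X)\ge(a+2)M(X). \tag{B.5}$$

Hence $X^+=X+\beta A(\zeta)X$ satisfies

$$M(X^+)\ge(1+2\beta a+4\beta)M(X),\qquad\|X^+\|^2\le(1+2\beta a+\beta/4)\|X\|^2,$$

and also $\|X^+\|\le\frac54\|X\|$.

Now add $A(\gamma g)X$ to $X^+$. By (B.4), this term has norm at most $\beta\|X\|/4$ with probability at least $3/4$. It then adds at most $3\beta\|X\|^2/4$ to the squared norm. By symmetry it does not decrease $M$, with probability at least $1/2$. When both events hold, the ratio is multiplied by at least

$$\frac{1+2\beta a+4\beta}{1+2\beta a+\beta}\ge1+\beta .$$

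By Lemma 6 with $\theta=\beta\zeta$, the actual update achieves this with probability at least $e^{-128K}/16$. Such an increase can occur at most $CK\ell$ times in a row. So if we stop after a uniformly random number of steps between $0$ and $CK\ell$, then (B.3) holds with probability at least $e^{-CK^2\ell}$.

**Step 3: variables outside $H^+$.** Let $\Gamma^*$ consist of the nonempty sets that avoid $H$ and have graph diameter at most 2. They have size at most $n_0$, and each variable lies in at most $c_0$ of them. Let $\xi^*_T=\xi_T(w)$ on $\Gamma^*$, and $\xi_T^*=0$ elsewhere.

To estimate $\xi^*$, list the nonempty sets of size at most $n_0$ that avoid $H$, in decreasing order of the weight $\|\xi_T(X)\|^2$. Keep a set if each of its variables lies in at most $c_0$ sets kept so far. Call the result $\hat\Gamma$. The family $\hat\Gamma\cup\Gamma^*$ is thin.

A set $T\in\hat\Gamma\setminus\Gamma^*$ contains $i,i'$ at distance at least 3. By Lemma 5(a),

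$$\|\xi_T(w)\|^2\le\|(\nabla_i\nabla_{i'}w)\,\overline{\mathbb E_Tw}\|^2\le\operatorname{Inf}_i(w)/R .$$

These bounds sum to at most $C$. By (B.3), the total weight of $\hat\Gamma\setminus\Gamma^*$ is at most $C\ell$.

A set in $\Gamma^*\setminus\hat\Gamma$ has a variable lying in $c_0+1$ kept sets of no smaller weight. One of these is outside $\Gamma^*$, and we charge the set to it. Each kept set is charged at most $n_0c_0$ times. So $\Gamma^*\setminus\hat\Gamma$ also has weight at most $C\ell$.

On $\hat\Gamma$, let $\tilde\xi_T$ be $\xi_T(X)$ projected pointwise onto the disc of radius $c_0$. Let $\tilde\xi_T=0$ elsewhere. Since $|\xi_T^*|\le c_0$, these bounds and (B.3) give

$$\sum_T\|\tilde\xi_T-\xi^*_T\|^2\le C\ell. \tag{B.6}$$

For a family of functions $\xi_T(x_T)$, write $x'=x^{j\to z}$ and define

$$\Pi_j(\xi)(x,z)=\sum_{T\ni j}\big(\xi_T(x)-\xi_T(x')\big)\Big(1+\sum_{T'\cap T\ne\emptyset}\overline{\xi_{T'}(x')}\Big).$$

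Set $\hat\kappa_j=1+\Pi_j(\tilde\xi)$. The families $\tilde\xi$ and $\xi^*$ are bounded and supported on a common thin family. So each $\Pi_j$ involves boundedly many sets, and each set enters boundedly many $\Pi_j$. By (B.6),

$$\sum_j\|\Pi_j(\tilde\xi)-\Pi_j(\xi^*)\|^2\le C\ell .$$

It remains to compare $1+\Pi_j(\xi^*)$ with $\kappa_j^w$ for $j\notin H^+$. Let $U$ be the ball of radius 5 around $j$. It avoids $H$, so

$$b_j:=\sum_{i\in U}\operatorname{Inf}_i(w)\le C/R .$$

Since $\|w-\mathbb E_Uw\|^2\le b_j$, we can fix the variables outside $U$ so that the restriction $u$ of $w$ has variance at most $b_j$. Rotate $u$ so that $\mathbb Eu\ge0$. Then $1-\mathbb Eu\le b_j$ and $\|u-1\|^2\le2b_j$.

Let $T\neq\emptyset$ lie within distance 4 of $j$. Locality gives $w\overline{\mathbb E_Tw}=u\overline{\mathbb E_Tu}$, and so

$$\xi_T(w)-u_T=\mathbb E_{T^c}\Big[\Big(\prod_{i\in T}\nabla_iu\Big)\big(\overline{\mathbb E_Tu}-1\big)\Big].$$

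The last factor depends only on $x_{T^c}$. By Cauchy–Schwarz, the norm of this difference is at most $\sqrt2\,b_j$. Now expand

$$\kappa_j^w-1=\big(u(x)-u(x')\big)\overline{u(x')}=\sum_{j\in T\subset U}\ \sum_{T'\subset U}\big(u_T(x)-u_T(x')\big)\overline{u_{T'}(x')} .$$

There are boundedly many terms, and all factors are bounded.

- If $T'$ is nonempty and disjoint from $T$, the two factors are independent. The term has norm at most $2b_j$.
- If $T$ or $T'$ has diameter at least 3, Lemma 5(a) applied to $u$ bounds the norm by $Cb_j$.
- In the remaining terms, replace $u_\emptyset$ by $1$ and the other components by those of $\xi^*$. This costs $Cb_j$ and yields $\Pi_j(\xi^*)$.

Thus $\|\kappa_j^w-1-\Pi_j(\xi^*)\|\le Cb_j$. Since $\sum_jb_j^2\le(C/R)\sum_jb_j\le C$, this completes the proof of (B.2).

**Step 4: returning to bounded degree.** From now on, neighborhoods refer to the graph of $\psi$. Put $k_j=\hat\kappa_j\kappa_j^{\psi'}$ and $e_j=\|k_j-\kappa_j^\psi\|$, so that $\sum_je_j^2\le C\ell$. For $i\neq j$, define

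$$c_{ij}(\psi)=\|\nabla_i\kappa_j^\psi\|^2=\tfrac12\,\mathbb E\Big|\psi(x)\overline{\psi(x^{i\to z'})}\,\overline{\psi(x^{j\to z})}\,\psi(x^{i\to z',\,j\to z})-1\Big|^2 .$$

This is symmetric in $i,j$ and vanishes on non-edges.

Let each $j$ select the $\rho$ indices $i\ne j$ with the largest $\|\nabla_ik_j\|$. Join two variables if each selects the other, and let $\hat N[j]$ be the new closed neighborhoods. If $j$ omits a true neighbor $i$, it selects a non-neighbor. Then $\|\nabla_ik_j\|\le e_j$, and hence $c_{ij}(\psi)\le4e_j^2$. So the omitted edges have total $c_{ij}(\psi)$ at most $C\ell$. Therefore

$$\tilde k_j=\operatorname{sgn}\mathbb E\big[k_j\mid z,x_{\hat N[j]}\big]\qquad\text{satisfies}\qquad\sum_j\|\tilde k_j-\kappa_j^\psi\|^2\le C\ell .$$

Draw a uniform $y\in\Omega^n$ and output

$$\psi''(x)=\prod_j\tilde k_j\big((x_{\le j},y_{>j}),y_j\big).$$

This phase is local on the square of the new graph, so it is $\rho^2$-local.

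The same product with $\kappa_j^\psi$ telescopes to $\psi(x)\overline{\psi(y)}$. Up to a constant, $\psi\overline{\psi''}$ is therefore a product of phases $v_j$, where $v_j$ depends only on $N[j]\cup\hat N[j]$ and

$$\mathbb E_y\|v_j-1\|^2=\|\tilde k_j-\kappa_j^\psi\|^2 .$$

Each factor has at most $2\rho+1$ variables, and each variable occurs in at most $2\rho+1$ factors. Hence

$$I(\psi\overline{\psi''})\le(2\rho+1)^2\sum_j\|v_j-1\|^2 .$$

With probability at least $1/2$ this is at most $C_0\ell$. Multiplying the success probabilities of all steps proves the lemma. The time bound holds because all tables and coefficient vectors have size at most $(nQ)^{CR^2}$. ∎

### B.3 List decoding local phases

**Proposition 1.** *In time $(nQ)^{C\ell^2}\exp(\ell^C)$ one can output at most $128/\sigma^2$ phases, each $\rho^2$-local, with the following property. For every $\rho$-local $\psi$ with $\operatorname{Re}\langle G,\psi\rangle\ge\sigma$, with probability at least $\sigma/4$ some output $\psi'$ satisfies $I(\psi\overline{\psi'})\le C\ell$.*

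*Proof.* Draw a uniform $y$. Put $G_i(x)=G(x_{\le i},y_{>i})$, and define $\psi_i$ likewise. As $i$ decreases from $n$, the numbers $\operatorname{Re}\langle G_i,\psi_i\rangle$ form a martingale. It is bounded by 1 and starts at $\sigma$ or more. By optional stopping, it stays at least $\sigma/2$ with probability at least $\sigma/2$. Assume this event.

The phase $\psi_0$ is constant. The ratio $\psi_i\overline{\psi_{i-1}}$ depends on at most $\rho+1$ variables, so its total influence is at most $\rho+1$.

We fix three parameters, in this order.

- By Lemma 5(c), choose $m_0=O(\ell)$ so that $I(w)\le C_0\ell$ implies $\|w^{>m_0}\|\le\sigma/4$.
- Choose $C_3\ge1$ so that $I(w)>C_3\ell$ makes the factor in Lemma 5(d), with $m=m_0$, at most $\sigma^2/128$.
- Put $R_1=2(C_0+C_3)\ell$ and $R=2R_1+2(\rho+1)$.

Starting from $\mathcal L_0=\{1\}$, we maintain a list $\mathcal L_i$ that contains some $\psi'$ with $I(\psi_i\overline{\psi'})\le R_1$. At stage $i$:

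1. Apply Lemma 7 to $G_i$ and each member of $\mathcal L_{i-1}$. Repeat often enough that a member satisfying its hypothesis yields a success with probability at least $1-1/(4n)$.
2. For each output $\psi''$, estimate $\|(G_i\overline{\psi''})^{\le m_0}\|$ within $\sigma/16$. Retain $\psi''$ if the estimate is at least $3\sigma/16$.
3. Let $\mathcal L_i$ be a maximal set of retained phases whose pairwise ratios have total influence above $C_3\ell$.

Use enough samples that, with probability at least $3/4$, the estimates in item 2 are accurate at all stages.

By (B.1), some member of $\mathcal L_{i-1}$ satisfies the hypothesis of Lemma 7 for $\psi_i$. A successful output has $\|(G_i\overline{\psi''})^{\le m_0}\|\ge\sigma/2-\sigma/4$, so it is retained. Maximality and (B.1) then give the invariant for $\mathcal L_i$.

To bound the list size, let $\varphi_1,\dots,\varphi_M$ be the members of $\mathcal L_i$. There are unit functions $P_a$ of degree at most $m_0$ with $\langle G_i,\varphi_aP_a\rangle\ge\sigma/8$. By Lemma 5(d),

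$$(M\sigma/8)^2\le\Big\|\sum_a\varphi_aP_a\Big\|^2\le M+M^2\sigma^2/128 .$$

So $M\le128/\sigma^2$. We abort if a list is longer, which also enforces the time bound. The output is $\mathcal L_n$, and the success probability is at least $(\sigma/2)(1/2)$. ∎

### B.4 Completing the proof

Constants may now depend on $\rho,B,D$, and $\ell=\log(4/\tau)$. We describe one run that returns $O(\tau^{-2})$ candidates and succeeds with probability at least $c\tau^2$. The theorem follows from $C\tau^{-2}\log(2/\delta)$ independent runs.

**Choosing a frequency.** Let $t\sim\mathcal N(0,t_0^2)$ with $t_0=8/\tau$. Put

$$G(x)=\mathbb E[e^{\mathrm itY}\mid x],\qquad\psi=e^{\mathrm itf}.$$

The phase $\psi$ is local on the graph $\mathcal S_2$, and one query gives an unbiased estimate of $G(x)$. By Assumption 3,

$$\mathbb E_t\operatorname{Re}\langle G,\psi\rangle=\mathbb E\,e^{-t_0^2(Y-f(x))^2/2}\ge e^{-1/2}\tau .$$

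Also $\mathbb P(|t|<1)\le\tau/10$ and $\mathbb P(|t|>t_0^2)\le\tau/64$. So with probability at least $\tau/5$,

$$1\le|t|\le t_0^2\qquad\text{and}\qquad\operatorname{Re}\langle G,\psi\rangle\ge\tau/4 .$$

Assume this from now on.

**The phase reveals the structure.** Let $g$ be $b$-Lipschitz on $[-1,1]$, with oscillation $\omega$. Its law dominates $1/(2b)$ times Lebesgue measure on an interval of length $\omega$. For $|t|\ge1$ this gives

$$\operatorname{Var}(e^{\mathrm itg})\ge c\,\omega\min(1,\omega^2)/b. \tag{B.7}$$

For $\{i,j\}\in\mathcal S_2$, we have $|\partial_i\partial_j\phi_{ij}|>D/2$ on a square of side $a=D/(4B)$. With probability bounded below, $x_j$ and $z$ both lie in the corresponding interval and are at least $a/2$ apart. The function $x_i\mapsto f(x)-f(x^{j\to z})$ is $2B$-Lipschitz, and on this event its oscillation is at least $Da^2/4$.

By (B.7), $c_{ij}(\psi)$ is bounded below. So is $\operatorname{Inf}_j(\psi)$, which is at least $c_{ij}(\psi)/2$. For $j\in\mathcal S_1$, apply (B.7) to $\phi_j$. We obtain a constant $c_*>0$ such that

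$$c_{ij}(\psi)\ge c_*\ \text{ on }\mathcal S_2,\qquad\operatorname{Inf}_j(\psi)\ge c_*\ \text{ for every active }j. \tag{B.8}$$

These quantities vanish for all other pairs and variables.

**Reducing the dimension.** There are at most $k=2s$ active variables. Put $\lambda=k/(k+1)$, $\vartheta=\tau^2/(64ek)$, and

$$J(U)=\sum_{T\cap U\ne\emptyset}\lambda^{|T|}\|G_T\|^2 .$$

Let $x'$ keep each coordinate of $x$ with probability $\lambda$ and resample it otherwise. Let $x''$ be $x'$ with the coordinates in $U$ resampled as well. Then $J(U)=\mathbb E[G(x)\overline{G(x')}]-\mathbb E[G(x)\overline{G(x'')}]$, which can be estimated by sampling. The function $J$ is monotone, and its values on disjoint sets sum to at most $\max_mm\lambda^m\le k+1$.

Descend a balanced binary partition of $[d]$, keeping the nodes whose estimates are at least $3\vartheta/4$. With $(s/\tau)^{O(1)}\,O(\log d\,\log\log d)$ queries, all estimates are within $\vartheta/4$ with probability at least $1/2$. Then at most $2(k+1)/\vartheta$ nodes survive at each level, and we abort otherwise. The surviving leaves form a set $V$ that contains every $j$ with $J(\{j\})\ge\vartheta$.

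Since $\psi$ depends only on the active variables and $\lambda^k\ge1/e$,

$$|\langle G-\mathbb E_{V^c}G,\psi\rangle|^2\le ek\vartheta=\tau^2/64 .$$

So $\operatorname{Re}\langle\mathbb E_{V^c}G,\psi\rangle\ge\tau/8$, and in particular $\|\mathbb E_{V^c}\psi\|\ge\tau/8$. By Lemma 5(b) and (B.8), at most $C\ell$ active variables lie outside $V$. They belong to at most $C\ell$ members of $\mathcal S$.

For the analysis, fix $x_{V^c}$ in $\psi$ at a value that keeps the correlation at least $\tau/8$. This does not change $c_{ij}(\psi)$ for $i,j\in V$. Nor does it change the influences of the variables of $V$ that are inactive or belong to $\mathcal S_1$.

**Discretizing and decoding.** Divide each coordinate in $V$ into $Q=\lceil Cs/\tau^3\rceil$ equal intervals. Replace $\mathbb E_{V^c}G$ by its cell averages, which can be estimated by querying at random points. Replace $\psi$ by its values at the cell centers.

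This changes $\psi$ by at most $2sBt_0^2/Q$ uniformly. For large $C$, the correlation stays at least $\sigma=\tau/16$, and the bounds just retained from (B.8) hold with $c_*/2$. The vanishing quantities stay zero.

Apply Proposition 1. For each output $\psi'$, report the pairs with $c_{ij}(\psi')\ge c_*/8$. Report as $\hat{\mathcal S}_1$ the variables that lie in no reported pair and have $\operatorname{Inf}_j(\psi')\ge c_*/8$.

With probability at least $\sigma/4$, some output has $I(\psi\overline{\psi'})\le C\ell$. Each difference $\kappa_j^\psi-\kappa_j^{\psi'}$ depends on boundedly many variables. So (B.1) gives

$$\sum_j\|\kappa_j^\psi-\kappa_j^{\psi'}\|^2+\sum_{i\ne j}\|\nabla_i(\kappa_j^\psi-\kappa_j^{\psi'})\|^2\le C\ell .$$

Each misclassified pair in $V$ contributes at least $c_*/8$ to the second sum. Since $\|\kappa_j^\psi-1\|^2=2\operatorname{Inf}_j(\psi)$, each inactive or $\mathcal S_1$ variable of $V$ on the wrong side of its threshold contributes at least $c_*/4$ to the first. Every other error concerns a member of $\mathcal S$ that meets $V^c$, or an endpoint of a misclassified pair. The total number of errors is therefore at most $C\ell$.

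Finally, $|V|$ and $Q$ are bounded by polynomials in $s/\tau$. The query and time bounds follow from Proposition 1. ∎
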